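\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand\eps{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\title{A sharp uniqueness threshold for optimal location problems with routing cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the limit model of Buttazzo, Guarino Lo Bianco and Oliviero for the distribution of airports in a bounded convex region of $\R^d$, with ground cost $|x-y|^p$ and mass independent routing cost $|x-y|^q$. For $0<q\le2$ we prove that the optimal distribution is unique, for all positive densities of resources and all relative weights of the two costs, if and only if $(d+p)(q-1)\ge2d$. In this range the first order optimality condition is also sufficient, and an iterative scheme converges from every initial datum. Outside it, some smooth positive density has at least two global minimizers. For $q>2$ the threshold for $1+p/d$ is the best constant in an integral inequality; we show that it is of order $q^{-3/4}2^{q/2}$.
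\end{abstract}

\section{Introduction}\label{sint}

The optimal location of a large number of facilities is a nonconvex problem with many local minima. For this reason one often looks only for the limit density of the facilities, which in the classical case solves a strictly convex problem (see \cite{bjr02,gl00}). Here we determine to what extent this advantage remains when the facilities have to be connected to each other.

Let $\Omega\subset\R^d$ carry a density of resources $\rho$. In the model of Buttazzo, Guarino Lo Bianco and Oliviero \cite{bgo14} the resources reach the nearest airport at cost $|x-y|^p$, and each pair of airports is connected at cost $V(x-y)=|x-y|^q$. The distribution of the airports is a probability $\mu$ on $\Omega$ that minimizes
\be\label{eF}
F_\eps(\mu)=\eps\int_\Omega\frac{\rho(x)}{u(x)^{p/d}}\,dx+\int_{\Omega\times\Omega}V(x-y)\,d(\mu\otimes\mu),
\ee
where $u$ is the density of the absolutely continuous part of $\mu$ and $\eps>0$. In \cite{bgo14} a necessary condition of optimality is derived and solved numerically by iteration. It is also shown that, as $\eps\to0$, the minimizers concentrate at a {\it main hub}, that is, a minimum point of
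\be\label{eH}
H(z)=\int_\Omega\rho(x)^{d/(d+p)}|x-z|^{pq/(d+p)}\,dx.
\ee
To know that such a computation finds the optimum, one would like the necessary condition to be sufficient and its solution to be unique. The function $H$ is strictly convex when $pq>d+p$, and one might expect these properties in that range. They turn out to need more.

We assume that $\Omega$ is compact and convex, with nonempty interior. Our main result, Theorem \ref{tmain}, says that each of the two properties holds for all $\eps$ and all positive $\rho$ exactly when
\be\label{ethr}
1+\frac pd\ge\kappa(q).
\ee
The constant $\kappa(q)$ depends only on $q$, and
$$\kappa(q)=+\infty\quad(q\le1),\qquad\kappa(q)=\frac2{q-1}\quad(1<q\le2),\qquad\kappa(q)\asymp q^{-3/4}2^{q/2}\quad(q>2).$$
If \eqref{ethr} fails, there are at least two {\it global} minimizers for some $\eps$ and some smooth positive $\rho$. For $q>1$ the threshold suggested by $H$ is $q/(q-1)$, which is strictly smaller than $\kappa(q)$ unless $q=2$. In the plane with linear ground cost, \eqref{ethr} fails for every $q$.

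The closest uniqueness results known to us concern aggregation-diffusion energies without weight. For the diffusion term $-\int u^m$ on $\R^d$, with $d/(d+q)<m<1$, Carrillo, Delgadino, Dolbeault, Frank and Hoffmann \cite{cddfh19} prove uniqueness up to translations when $q\ge1$ and $m\ge1-1/d$, or when $2\le q\le4$. They use displacement convexity \cite{mc97} and linear convexity at fixed barycenter \cite{lo19}, and they also allow for a Dirac mass. Delgadino, Yan and Yao \cite{dyy22} show, through a new interpolation of radial profiles, that $m=2$ is the uniqueness threshold for degenerate diffusion with general attractive kernels. These arguments rely on translation invariance, which is lost with an arbitrary weight $\rho$. The weighted term of \eqref{eF} is studied, without interaction, in \cite{ips19}.

We interpolate $u^{-p/d}$ linearly. This loses mass, and we place the lost mass at the minimum point of the potential. Power means with positive exponent are a familiar source of hidden convexity for Dirichlet integrals (see \cite{bf14}); here the main work is a sharp inequality for the routing term. For the converse we use a fixed point theorem, an idea borrowed from the theory of Chebyshev sets \cite{kl61,vl61}.

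Section \ref{spbm} contains the optimality conditions. The constant $\kappa(q)$ is studied in Section \ref{scon}, and the main result is proved in Section \ref{suni}. Section \ref{sapp} deals with the iterative scheme and with some examples.

\section{The location-routing problem}\label{spbm}

Throughout, $d\ge1$, $p,q>0$, and $\Omega\subset\R^d$ is compact and convex with nonempty interior. We set
$$s=\frac pd,\qquad\alpha=\frac s{1+s},\qquad\beta=\frac1{1+s}.$$
A density $\rho$ is {\it admissible} if $\rho\in L^1(\Omega)$ and $\rho>0$ a.e. A function on $\Omega$ is {\it smooth} if it is the restriction of a function in $C^\infty(\R^d)$. Only the product $\eps\rho$ appears in \eqref{eF}, so in the proofs we take $\eps=1$ and do not normalize $\rho$. Writing $\mu=u\,dx+\mu^\perp$ for the Lebesgue decomposition, we have $F=L+R$, where
$$L(\mu)=\int_\Omega\rho\,u^{-s}\,dx,\qquad R(\mu,\nu)=\iint V(x-y)\,d\mu(x)\,d\nu(y),\qquad R(\mu)=R(\mu,\mu).$$
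We use $R$ also for signed measures, and identify a density $u$ with the measure $u\,dx$. The projection onto $\Omega$ does not increase distances. Hence, for a positive measure $\mu$ on $\Omega$, the minimum of $V*\mu$ on $\Omega$ is also its minimum on $\R^d$.

The term $R$ is weakly* continuous. The term $L$ is weakly* lower semicontinuous: by the Young inequality and the density of $C(\Omega)$ in $L^1(dx+\mu)$,
$$L(\mu)=\sup\Big\{\alpha^{-\alpha}\beta^{-\beta}\int_\Omega\rho^\beta w^\alpha\,dx-\int_\Omega w\,d\mu\ :\ w\in C(\Omega),\ w\ge0\Big\}.$$
Thus $F$ has a minimizer among the probabilities on $\Omega$.

\begin{lemm}\label{llin}
Let $\rho$ be admissible and $U\in C(\Omega)$. The functional $L(\mu)+2\int U\,d\mu$ attains its minimum among probabilities, and $\mu$ is a minimizer if and only if, for some $c\le2\min U$,
\be\label{eopt}
u=\Big(\frac{s\rho}{2U-c}\Big)^\beta\quad\hbox{a.e.},\qquad2U=c\quad\mu^\perp\hbox{-a.e.}
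\ee
If $U$ has only one minimum point, the minimizer is unique.
\end{lemm}

\begin{proof}
Let $u_c$ be the function in \eqref{eopt} and $c_0=2\min U$. The integral of $u_c$ is finite, continuous and strictly increasing for $c<c_0$. It tends to $0$ as $c\to-\infty$ and to $\int u_{c_0}\le+\infty$ as $c\to c_0$. So either $\int u_c=1$ for some $c\le c_0$, or $\int u_{c_0}<1$ and the missing mass can be put at a minimum point of $U$. In both cases \eqref{eopt} has a solution, and $c$ is uniquely determined. With this $c$, for every probability $\mu$,
$$L(\mu)+2\int U\,d\mu-c=\int_\Omega\big[\rho u^{-s}+(2U-c)u\big]\,dx+\int_\Omega(2U-c)\,d\mu^\perp.$$
The bracket is pointwise minimal exactly for $u=u_c$, where it equals the integrable function $(1+1/s)(2U-c)u_c$. The last integral is nonnegative. The assertions follow.
\end{proof}

We call a probability $\mu$ {\it stationary} if it satisfies \eqref{eopt} with $U=V*\mu$ and some $c\le2\min U$. This is the necessary condition of \cite{bgo14}, with the sign of its first term corrected and the singular part included. By Lemma \ref{llin} it is equivalent to
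\be\label{evar}
L(\mu)+2R(\mu,\mu)\le L(\nu)+2R(\mu,\nu)\qquad\hbox{for every probability }\nu.
\ee
Every minimizer $\mu$ of $F$ is stationary: compare it with $\mu+t(\nu-\mu)$, use the convexity of $L$, and let $t\to0$. Moreover, integrating $2V*\mu-c$ against a stationary $\mu$ gives
\be\label{emult}
c=2R(\mu)-sL(\mu)=(2+s)R(\mu)-sF(\mu).
\ee

\section{The critical constant}\label{scon}

Let $\kappa(q)$ be the smallest constant $\kappa\ge0$ such that
\be\label{ekap}
-R(h\nu)\le\kappa\int\big(V*\nu-\min V*\nu\big)\,h^2\,d\nu
\ee
for every finite positive measure $\nu$ with compact support in $\R^d$ and every continuous $h$ with $\int h\,d\nu=0$. If there is no such constant, we set $\kappa(q)=+\infty$. The inequality is invariant under translations, dilations, and multiplication of $\nu$ by a positive number.

\begin{thm}\label{tkap}
The constant $\kappa(q)$ does not depend on $d$. It is infinite for $0<q\le1$, and it equals $2/(q-1)$ for $1<q\le2$. For $q\ge2$,
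\be\label{ebig}
\max\Big\{\sqrt{\frac{2q}{q-1}},\ \frac{2^{q/2}+2}{2(q-1)}\Big\}\le\kappa(q)\le2^{q/2},
\ee
and $q^{3/4}2^{-q/2}\kappa(q)$ lies between two positive absolute constants.
\end{thm}

For $q\le1$ take $\nu=\delta_a+\delta_b$ with $a\ne b$, and $h(a)=-h(b)=1$. Since $V$ is subadditive, both $a$ and $b$ minimize $V*\nu$. The right-hand side of \eqref{ekap} then vanishes, while the left-hand side is $2|a-b|^q$. Thus $\kappa(q)=+\infty$. In the rest of the section $q>1$ and $\gamma=q-1$.

\subsection{Reduction to one dimension}

Define
$$k(x,y)=V(x)+V(y)-V(x-y),\qquad B(x,y)=V(y-x)-V(y)+\nabla V(y)\cdot x.$$
We have $B\ge0$ by convexity, and $k(0,y)=B(0,y)=0$. If $V*\nu$ is minimal at the origin, that is if $\int\nabla V\,d\nu=0$, then
\be\label{epot}
V*\nu(x)-\min V*\nu=\int B(x,y)\,d\nu(y).
\ee
Also, for every $\nu$ and $h$,
\be\label{ekk}
\iint k(x,y)h(x)h(y)\,d\nu\,d\nu=2\int h\,d\nu\int Vh\,d\nu-R(h\nu).
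\ee

\begin{lemm}\label{lred}
For $q>1$ and $0\le\kappa<+\infty$ the following are equivalent.
\begin{itemize}
\item[a)]Inequality \eqref{ekap} holds in $\R^d$.
\item[b)]For all finite families $x_i\in\R$, $m_i>0$, $h_i\in\R$,
\be\label{esum}
\sum_{i,j}m_im_j\,k(x_i,x_j)h_ih_j\le\kappa\sum_{i,j}m_im_j\,B(x_i,x_j)h_i^2.
\ee
\item[c)]For every finite positive $\nu$ with compact support in $\R^d$ and every bounded Borel function $h$,
\be\label{eint}
\iint k(x,y)h(x)h(y)\,d\nu\,d\nu\le\kappa\iint B(x,y)h(x)^2\,d\nu\,d\nu.
\ee
\end{itemize}
\end{lemm}

\begin{proof}
a)$\Rightarrow$b). We regard $\R$ as a line through the origin of $\R^d$. By continuity we may assume that the $x_i$ are distinct and nonzero. Let $f=\sum m_iV'(x_i)$. If $f\ne0$, add a point $y$ with $|y|=r$ large and sign opposite to that of $f$, with mass $|f|/(qr^{q-1})$ and $h(y)=0$. Add also the origin, with mass $\eta>0$ and $h(0)=-\eta^{-1}\sum m_ih_i$. The resulting measure $\nu$ satisfies $\int\nabla V\,d\nu=0$ and $\int h\,d\nu=0$. By \eqref{epot} and \eqref{ekk}, inequality \eqref{ekap} becomes \eqref{esum} with the additional term
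$$\kappa\sum_im_ih_i^2\Big(\eta V(x_i)+\frac{|f|}{qr^{q-1}}B(x_i,y)\Big)$$
on the right. Since $B(x_i,y)=O(r^{q-2})$, this term tends to zero as $\eta\to0$ and $r\to\infty$.

b)$\Rightarrow$c). The function $|x|^q$ is a constant multiple of the average of $|x\cdot e|^q$ over unit vectors $e$, and $k$ and $B$ are linear in $V$. Averaging \eqref{esum} for the points $x_i\cdot e$, we obtain \eqref{esum} for points of $\R^d$. Now approximate the image of $\nu$ under $x\mapsto(x,h(x))$ by finitely supported measures in a fixed compact subset of $\R^d\times\R$.

c)$\Rightarrow$a). Put the origin at the minimum point of $V*\nu$ and use \eqref{epot} and \eqref{ekk}.
\end{proof}

In particular $\kappa(q)$ is independent of $d$. For $t\in[-1,1]\setminus\{0\}$ we abbreviate
\begin{align*}
k&=k(t,1)=1+|t|^q-(1-t)^q,\\
B_1&=B(t,1)=(1-t)^q-1+qt,\\
B_2&=B(1,t)=(1-t)^q-|t|^q+q|t|^{q-2}t.
\end{align*}

\subsection{The lower bounds}

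In \eqref{esum} take $x_1=t\in(0,1]$ and $x_2=1$, with $m_1h_1=t^{-q/2}$ and $m_2h_2=1$. Since $k(x,x)=2V(x)$ and $B(x,x)=\gamma V(x)$, we get
$$4+2kt^{-q/2}\le\kappa(q)\Big(2\gamma+\frac{m_2}{m_1}B_1t^{-q}+\frac{m_1}{m_2}B_2\Big).$$
The best choice of $m_1/m_2$ gives
\be\label{elow}
\kappa(q)\ge\frac{k+2t^{q/2}}{\sqrt{B_1B_2}+\gamma t^{q/2}}.
\ee
For $t=1$ this reads $\kappa(q)\ge2/\gamma$. If $q>2$ and $t\to0$, then $k\sim qt$, $B_1\sim q\gamma t^2/2$ and $B_2\to1$, so that $\kappa(q)\ge\sqrt{2q/\gamma}$. If $q\ge2$ and $t=1/2$, then $k=1$ and
$$2^qB_1B_2=q(q-2)+q2^{1-q}\le\gamma^2.$$
This proves the lower bounds in \eqref{ebig}.

Finally, let $q\ge2$ and $t=\frac12q^{-1/(2q)}$. Then $t\ge1/4$ and $1-t\le\frac12q^{1/(2q)}$, whence
$$k\ge\frac14,\qquad B_1\le q,\qquad B_2\le(1-t)^q+4qt^q\le5q^{1/2}2^{-q}.$$
The denominator in \eqref{elow} is at most $4q^{3/4}2^{-q/2}$, and so $\kappa(q)\ge\frac1{16}q^{-3/4}2^{q/2}$.

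\subsection{The upper bounds}

Suppose that
\be\label{epoint}
k^2\le C^2B_1B_2\qquad\hbox{for }0<|t|<1.
\ee
By homogeneity, symmetry and continuity, $k(x,y)^2\le C^2B(x,y)B(y,x)$ on $\R^2$. Hence
$$k(x_i,x_j)h_ih_j\le\frac C2\big(B(x_i,x_j)h_i^2+B(x_j,x_i)h_j^2\big),$$
and summing gives $\kappa(q)\le C$. We prove \eqref{epoint} in three cases.

\medskip\noindent{\it The case $t=-r<0$.} Put $X=(1+r)^\gamma-1$ and $Y=(1+r)^\gamma-r^\gamma$, so that $|k|=X+rY$. Both $X/r$ and $Y$ have the form
$$(1+r)^{\gamma-1}\,\frac{1-y^\gamma}{1-y},$$
with $y=1/(1+r)$ and $y=r/(1+r)$ respectively. The fraction lies between $1$ and $\gamma$. Thus $X/(rY)$ lies between $\gamma$ and $1/\gamma$, and
$$k^2\le\Big(\gamma+2+\frac1\gamma\Big)rXY=\frac{q^2}\gamma\,rXY.$$
If $q\le2$, the integrands in
$$B_1=q\int_0^r\big((1+\tau)^\gamma-1\big)\,d\tau,\qquad B_2=q\int_0^1\big((r+\tau)^\gamma-r^\gamma\big)\,d\tau$$
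are concave. Hence $B_1\ge qrX/2$ and $B_2\ge qY/2$, and \eqref{epoint} holds with $C^2=4/\gamma\le4/\gamma^2$. If $q\ge2$, convexity gives
$$B_1-rX=(1+r)^\gamma-1-\gamma r\ge0,\qquad B_2-Y=r\big((1+r)^\gamma-r^\gamma-\gamma r^{\gamma-1}\big)\ge0,$$
and \eqref{epoint} holds with $C^2=q^2/\gamma\le2q\le2^q$.

\medskip\noindent{\it The case $t>0$, $1<q\le2$.} Put $a=1-t$, $b=a+\gamma t$ and $T=t^\gamma\in[t,1]$. The Bernoulli inequality gives $a^{2-q}\le1-(2-q)t=b$, that is $a^q\ge a^2/b$. Since $qt-1=\gamma t-a$ and $b-a^2=t(q-t)$, we obtain
$$B_1\ge\frac{\gamma^2t^2}b,\qquad B_2\ge\frac{a^2+Tb(q-t)}b,\qquad0\le k\le\frac tb\,(Tb+q-t).$$
Consequently
$$4B_1B_2-\gamma^2k^2\ge\frac{\gamma^2t^2}{b^2}\Big(4a^2-(q-t-Tb)^2\Big).$$
The right-hand side is nonnegative, because $t\le T\le1$ implies
$$\gamma a=q-t-b\le q-t-Tb\le q-t-tb=a\big(a+\gamma(1+t)\big)\le2a.$$
So \eqref{epoint} holds with $C=2/\gamma$. This completes the proof that $\kappa(q)=2/(q-1)$ for $1<q\le2$.

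\medskip\noindent{\it The case $t>0$, $q\ge2$.} Put $a=1-t$ and $Z=1-a^\gamma$, so that $Z\ge t\ge t^\gamma$. Then
$$0\le k=t+t^q+aZ\le2Z,\qquad\frac{dk}{dt}=q(t^\gamma+a^\gamma)\le q,\qquad\frac{dB_1}{dt}=qZ.$$
Integrating from $t=0$, we find $k^2\le4B_1$. The elementary inequality $V'(x)-V'(y)\ge q2^{2-q}(x-y)^\gamma$, valid for $x\ge y$, gives
$$B_2=\int_0^1\big(V'(t)-V'(t-\tau)\big)\,d\tau\ge2^{2-q}.$$
Hence \eqref{epoint} holds with $C^2=2^q$, and \eqref{ebig} is proved.

For the order of growth we may assume $q\ge8$. If $t\le1/4$, then $B_2\ge(3/4)^q$ and we can take $C^2=4(4/3)^q$. If $t\ge1/4$, then $k\le2$ and $B_1\ge q/8$, while the H\"older inequality gives
$$B_2\ge a^q+\gamma t^q\ge\big(1+\gamma^{-1/\gamma}\big)^{-\gamma}=2^{-\gamma}\gamma^{1/2}\Big(\cosh\frac{\log\gamma}{2\gamma}\Big)^{-\gamma}.$$
The last factor is bounded away from zero, since $\cosh x\le e^{x^2/2}$. Together with the bound $C^2\le2q$ for $t<0$, this gives \eqref{epoint} with $C^2=O(q^{-3/2}2^q)$. The proof of Theorem \ref{tkap} is complete.\qed

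\section{The uniqueness result}\label{suni}

\begin{thm}\label{tmain}
Let $\Omega\subset\R^d$ be compact and convex with nonempty interior, and let $p,q>0$. The following are equivalent.
\begin{itemize}
\item[i)]$1+p/d\ge\kappa(q)$.
\item[ii)]For every $\eps>0$ and every admissible $\rho$, the functional $F_\eps$ has exactly one stationary measure.
\item[iii)]For every $\eps>0$ and every continuous positive $\rho$, each stationary measure minimizes $F_\eps$.
\item[iv)]For every $\eps>0$ and every smooth positive $\rho$, the functional $F_\eps$ has exactly one minimizer.
\end{itemize}
For $0<q\le2$, condition i) reads $(d+p)(q-1)\ge2d$.
\end{thm}

Minimizers exist and are stationary, so ii) implies iii) and iv). We show first that i) implies ii), and then that iii) and iv) both fail when i) does.

\subsection{The sufficiency of the condition}

Assume $1+s\ge\kappa(q)$. Then $q>1$, and Theorem \ref{tkap} gives $\kappa(q)\ge q/(q-1)$. Hence
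\be\label{esq}
s(q-1)\ge1.
\ee
Let $\mathcal D$ be the set of all $u\in L^1(\Omega)$ with $u>0$ a.e.\ and $\int u\le1$. For $u\in\mathcal D$ the potential $V*u$ is strictly convex and of class $C^1$. We denote its minimum point by $z(u)\in\Omega$, and set
$$M(u)=\min V*u,\qquad m(u)=1-\int_\Omega u\,dx,\qquad\mu_u=u\,dx+m(u)\delta_{z(u)}.$$
The potential $V*\mu_u$ is also minimal at $z(u)$, with value $M(u)$. If $\mu=u\,dx+\mu^\perp$ is a probability, then
\be\label{ered}
R(\mu)\ge R(u)+2m(u)M(u)=R(\mu_u).
\ee
Every stationary $\mu$ equals $\mu_u$. Indeed, its singular part is concentrated at the minimum point $z$ of $V*\mu$, and so $\nabla(V*u)(z)=\nabla(V*\mu)(z)=0$.

Given $u_0,u_1\in\mathcal D$, define
\be\label{ecurve}
u_t=\big((1-t)u_0^{-s}+tu_1^{-s}\big)^{-1/s},\qquad0\le t\le1.
\ee
For $0<t<1$ we have $u_t\le(1-t)u_0+tu_1$, with strict inequality where $u_0\ne u_1$. In particular $u_t\in\mathcal D$. The location cost is affine along this curve, and the routing cost is dealt with by the following lemma.

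\begin{lemm}\label{lconv}
If $1+s\ge\kappa(q)$ and $u_0\ne u_1$, then $t\mapsto R(\mu_{u_t})$ is continuous and strictly convex on $[0,1]$.
\end{lemm}

\begin{proof}
Write $M(t)$, $m(t)$, $z_t$ for $M(u_t)$, $m(u_t)$, $z(u_t)$, and let $J(t)=R(u_t)+2m(t)M(t)$. The curve $u_t$ is continuous in $L^1$ by dominated convergence, so $J$ is continuous. Also $m>0$ on $(0,1)$.

We first show that $M$ is strictly convex. By \eqref{esq}, $w_t=u_t^{-1/(q-1)}$ is a concave function of $t$. The function $P(y,w)=wV(y/w)$ is convex on $\R^d\times(0,\infty)$ and nonincreasing in $w$, and $V(y)u_t=P(y,w_t)$. Let $t$ be the midpoint of $a<b$ and let $z=(z_a+z_b)/2$. Then
$$M(t)\le\int_\Omega P\Big(x-z,\frac{w_a+w_b}2\Big)\,dx\le\frac{M(a)+M(b)}2.$$
Since $V$ is strictly convex, equality in the last step requires
$$\frac{x-z_a}{w_a(x)}=\frac{x-z_b}{w_b(x)}\qquad\hbox{for a.e.\ }x\in\Omega.$$
If $z_a\ne z_b$, the scalar products of the two sides with $z_b-z_a$ have opposite signs in a neighborhood of $z$, which meets $\Omega$ in a set of positive measure. If $z_a=z_b$, we get $w_a=w_b$ a.e.\ and hence $u_0=u_1$. Thus equality is impossible.

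Next, for $0<t<1$,
$$\partial_tu_t=h_tu_t,\qquad\partial_t^2u_t=(1+s)h_t^2u_t,\qquad\hbox{where }h_t=\frac{u_0^{-s}-u_1^{-s}}{s\,u_t^{-s}},$$
and $|h_t|\le1/(s\min\{t,1-t\})$. Therefore $R(u_t)$ and $m(t)$ are of class $C^2$ on $(0,1)$. The function $\partial_t(V*u_t)(z)$ is jointly continuous and the minimum point $z_t$ is unique. By the envelope theorem $M$ is of class $C^1$, with
\be\label{eM}
M'(t)=\int_\Omega V(x-z_t)h_tu_t\,dx.
\ee
In the sense of distributions we then have $J''=2Q+2mM''$, where $Q$ is the continuous function
$$Q(t)=R(h_tu_t)-2\int h_tu_t\,dx\int V(x-z_t)h_tu_t\,dx+(1+s)\int\big(V*u_t-M(t)\big)h_t^2u_t\,dx.$$
Fix $t$ and put the origin at $z_t$. By \eqref{epot} and \eqref{ekk},
$$Q(t)=\iint\Big[(1+s)B(x,y)h_t(x)^2-k(x,y)h_t(x)h_t(y)\Big]u_t(x)u_t(y)\,dx\,dy,$$
which is nonnegative by \eqref{eint}. Finally, $mM''$ is a nonnegative measure that gives positive mass to every open subinterval of $(0,1)$. So $J$ is strictly convex.
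\end{proof}

By Lemma \ref{lconv} the minimizer of $F$ is unique. It remains to show that a stationary measure $\mu_{u_0}$, with multiplier $c$, is a minimizer. Let $\mu$ be a probability with $F(\mu)<+\infty$, and let $u_1$ be its density.

Suppose first that $u_1\ge\delta u_0$ for some $\delta>0$. Then $h_t$ is bounded for $0\le t\le1/2$, and the first derivatives above exist also at $t=0$. By \eqref{eM} and \eqref{eopt}, at $t=0$ we have
$$\frac d{dt}R(\mu_{u_t})=2\int\big(V*\mu_{u_0}-M(0)\big)h_0u_0\,dx,\qquad\frac d{dt}L(\mu_{u_t})=-\int\big(2V*\mu_{u_0}-c\big)h_0u_0\,dx.$$
The sum is $(2M(0)-c)\,m'(0)$. If $c=2M(0)$, it vanishes. If $c<2M(0)$, there is no singular part, so $m(0)=0$ and $m'(0)\ge0$. In both cases the convex function $F(\mu_{u_t})$ has nonnegative derivative at $t=0$. With \eqref{ered} this gives
$$F(\mu_{u_0})\le F(\mu_{u_1})\le F(\mu).$$
For a general $\mu$, apply this to $(1-\delta)\mu+\delta\mu_{u_0}$ and let $\delta\to0$, using the convexity of $L$. This proves ii).

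\subsection{The necessity of the condition}

Assume now $1+s<\kappa(q)$, where $q>0$ is arbitrary. Then \eqref{ekap} fails with $\kappa=1+s$ for some $\nu$ and $h$. After rescaling, $\nu$ is a probability on $\Omega$. We approximate it weakly* by smooth positive probability densities, and subtract from $h$ its mean with respect to each of them. This gives a smooth positive probability density $g$ and a continuous $h$ such that $\int hg\,dx=0$ and
$$(1+s)\int_\Omega\big(V*g-\min V*g\big)h^2g\,dx+R(hg)<0.$$
Put $v=(1-\eta)g$. Every probability $\mu\ge v\,dx$ on $\Omega$ satisfies $|V*\mu-V*g|\le\eta(\diam\Omega)^q$ on $\Omega$. Hence there are $\eta_0,\delta_0\in(0,1)$ such that, for $0\le\eta\le\eta_0$ and all such $\mu$,
\be\label{eneg}
(1+s)\int_\Omega\big(V*\mu-\min V*\mu+\delta_0\big)h^2v\,dx+R(hv)<0.
\ee

\begin{lemm}\label{lunst}
Let $0\le\eta\le\eta_0$ and $\rho=\frac2sv^{1+s}\omega$, where $\omega$ is continuous and positive. If a probability $\mu$ satisfies
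$$\mu\ge v\,dx,\qquad\omega\le V*\mu-\min V*\mu+\delta_0\quad\hbox{on }\Omega,$$
then $\mu$ does not minimize $F$.
\end{lemm}

\begin{proof}
For $|t|$ small, $\mu+thv$ is a probability. The density $u$ of $\mu$ satisfies $u\ge v\ge\min v>0$, so we may differentiate under the integral:
$$\frac12\frac{d^2}{dt^2}F(\mu+thv)\Big|_{t=0}=(1+s)\int_\Omega\omega\Big(\frac vu\Big)^{2+s}h^2v\,dx+R(hv).$$
This is negative by \eqref{eneg}.
\end{proof}

Take first $\eta=0$ and $\omega=V*g-\min V*g+\delta_0$. Then $g\,dx$ is stationary, and by Lemma \ref{lunst} it is not a minimizer. Thus iii) fails.

Suppose now, by contradiction, that iv) holds. We shall find a smooth positive density whose minimizer satisfies the assumptions of Lemma \ref{lunst}. Take $\eta=\eta_0$ and set
$$\theta=(1-\eta)^{1+s}<1,\qquad\delta=(1-\theta)\delta_0,\qquad\bar q=\min\{q,1\}.$$
The potentials of all probabilities on $\Omega$ are $\bar q$-H\"older continuous on $\Omega$ with a common constant $\Lambda$. Choose $C_0$ with $\theta(C_0+1)+\Lambda(\diam\Omega)^{\bar q}\le C_0$. The set
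$$\mathcal K=\big\{w:\Omega\to[0,C_0]\ :\ |w(x)-w(y)|\le\Lambda|x-y|^{\bar q}\big\}$$
is convex and compact in $C(\Omega)$. For $w\in\mathcal K$ define $Sw$ as follows: extend $w$ to $\R^d$ through the projection onto $\Omega$, convolve with a fixed mollifier, and add $\delta/2$. If the support of the mollifier is small enough, then
$$w+\delta/4\le Sw\le w+\delta\qquad\hbox{on }\Omega,\hbox{ for all }w\in\mathcal K.$$
The density $\rho_w=\frac2sv^{1+s}Sw$ is smooth and positive. Let $\mu_w$ be the unique minimizer for $\rho_w$, with density $u_w$ and multiplier $c_w$, and define
$$\Phi(w)=V*\mu_w-\frac{c_w}2\ge0.$$
Condition \eqref{eopt} becomes
\be\label{euw}
u_w=v\Big(\frac{Sw}{\Phi(w)}\Big)^\beta.
\ee

The map $\Phi$ sends $\mathcal K$ into itself. Indeed, if $\min\Phi(w)>0$, then $\mu_w$ has no singular part, and integrating \eqref{euw} gives
$$1\le(1-\eta)\Big(\frac{C_0+1}{\min\Phi(w)}\Big)^\beta.$$
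So in every case $\min\Phi(w)\le\theta(C_0+1)$, and $\Phi(w)\le C_0$ by the choice of $C_0$.

The map $\Phi$ is also continuous. If $w_n\to w$ uniformly, then $\rho_{w_n}/\rho_w\to1$ uniformly. The corresponding functionals therefore differ by factors that tend to $1$ uniformly in $\mu$. It follows that the minimum values converge and, by lower semicontinuity, that every weak* limit point of $(\mu_{w_n})$ is a minimizer for $\rho_w$. By uniqueness $\mu_{w_n}\rightharpoonup\mu_w$. The potentials then converge uniformly, and $c_{w_n}\to c_w$ by \eqref{emult}.

By the Schauder theorem there is $w\in\mathcal K$ with $\Phi(w)=w$. Since $Sw\ge w$, formula \eqref{euw} gives $\mu_w\ge v\,dx$. Let $b=\min w$. If $b>0$, integrating \eqref{euw} once more gives $1\le(1-\eta)(1+\delta/b)^\beta$. So in every case $b\le\theta\delta/(1-\theta)$, and
$$Sw\le w+\delta=V*\mu_w-\min V*\mu_w+b+\delta\le V*\mu_w-\min V*\mu_w+\delta_0.$$
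By Lemma \ref{lunst} with $\omega=Sw$, the measure $\mu_w$ is not a minimizer. This contradiction shows that iv) fails, and Theorem \ref{tmain} is proved.\qed

\section{Some applications}\label{sapp}

\subsection{The iterative scheme}

Let $q>1$ and restore the parameter $\eps$. Starting from any probability $\mu_0$ on $\Omega$, let $z_n$ be the minimum point of $V*\mu_n$ and define
\be\label{eit}
\mu_{n+1}=\Big(\frac{\eps s\rho}{2V*\mu_n-c_n}\Big)^\beta dx+m_n\delta_{z_n}.
\ee
The numbers $c_n\le2V*\mu_n(z_n)$ and $m_n\ge0$ are chosen so that $\mu_{n+1}$ is a probability and at least one of these two inequalities is an equality. By Lemma \ref{llin} this determines $\mu_{n+1}$. The scheme is a variant of the one in \cite{bgo14}. It uses the exponent $\beta$ required by \eqref{eopt}, and it enforces the mass constraint through $c_n$ and $m_n$ instead of a normalization.

\begin{thm}\label{tit}
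Let $\Omega$ be as in Theorem \ref{tmain}, $1<q\le2$ and $(d+p)(q-1)\ge2d$. For every admissible $\rho$, every $\eps>0$ and every $\mu_0$, the sequence \eqref{eit} converges weakly* to the minimizer of $F_\eps$, and $F_\eps(\mu_n)$ decreases to $\min F_\eps$.
\end{thm}

\begin{proof}
We may take $\eps=1$. For $0<q\le2$, Schoenberg's theorem \cite{sc38} gives $R(\mu-\nu)\le0$ for any two probabilities on $\Omega$. Together with Lemma \ref{llin}, this yields for every probability $\nu$
$$F(\mu_{n+1})\le L(\mu_{n+1})+2R(\mu_n,\mu_{n+1})-R(\mu_n)\le L(\nu)+2R(\mu_n,\nu)-R(\mu_n).$$
The choice $\nu=\mu_n$ shows that $F(\mu_n)$ decreases to a limit $\ell$. If $\mu$ is a weak* limit point of $(\mu_n)$, then
$$F(\mu)\le\ell\le L(\nu)+2R(\mu,\nu)-R(\mu)\qquad\hbox{for every }\nu.$$
Hence $\mu$ satisfies \eqref{evar}, and it is the minimizer by Theorem \ref{tmain}. Taking $\nu=\mu$ gives $\ell=F(\mu)$.
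\end{proof}

Every stationary measure is a fixed point of \eqref{eit}. Thus, when $1<q\le2$ and $(d+p)(q-1)<2d$, there are data for which the scheme stays at a measure that is not optimal.

\subsection{1-D and 2-D examples}

\begin{exam}
The first simulation of \cite{bgo14} has $d=p=1$, $q=2$ and a positive step function $\rho$. These exponents lie exactly on the threshold. For every $\eps$ the optimality condition has a single solution, which is the minimizer and the limit of \eqref{eit}.

For these exponents the positivity of $\rho$ cannot be dropped. Let $\Omega=[-1,1]$ and let $\rho$ be the indicator function of $\{1/2\le|x|\le1\}$; the location cost is then an integral over this set. If $\mu$ has barycenter $z$, then $R(\mu)=2\int|x-z|^2\,d\mu$, and so
$$F_\eps(\mu)\ge2\sqrt{2\eps}\int_\Omega\rho(x)|x-z|\,dx\ge\frac32\sqrt{2\eps}.$$
For $\eps\le1/8$ and any $|z|\le1/4$, equality holds for the measure with density $\sqrt{\eps/2}\,\rho(x)/|x-z|$ and the remaining mass at $z$, whose barycenter is $z$.
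\end{exam}

\begin{exam}
Let $d=2$ and $p=1$, as in the planar simulations of \cite{bgo14}. Condition \eqref{ethr} would require $\kappa(q)\le3/2$, which never holds. Indeed, $\kappa(q)\ge2$ for $q\le2$. The first bound in \eqref{ebig} exceeds $3/2$ for $2\le q<9$, and the second does for $q\ge9$, since there $2^{q/2}+2>3(q-1)$.

Hence, for every routing exponent $q>0$, some $\eps$ and some smooth positive $\rho$ give at least two optimal distributions. This includes the value $q=0.7$ used for the US airfreight system. It also includes all $q>3$, although the function \eqref{eH} is then strictly convex and the main hub is always unique. We do not claim that uniqueness fails for the particular densities used in \cite{bgo14}.
\end{exam}

\section{Conclusions}\label{sconc}

On a convex region, the necessary condition of \cite{bgo14} can be improved to a characterization of a unique optimum, valid for all positive densities and all $\eps$, exactly when $1+p/d\ge\kappa(q)$. In that range the problem is strictly convex in the variable $u^{-p/d}$. Below the threshold uniqueness itself fails, so any uniqueness theorem there needs further assumptions on the data.

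The threshold is explicit for $q\le2$, which covers all the routing costs simulated in \cite{bgo14}. For $q>2$ we have characterized it and found its order of growth, but not its exact value. The densities with several global minimizers come from a fixed point argument and are not explicit.

\end{document}
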